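# A Direct Proof for Accelerated Variance-Reduced Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem of Kulunchakov and Mairal (2019), which concerns an accelerated SVRG method with noisy gradients. The proof uses no estimate sequence: it expands one square and tests the proximal step at one point. It keeps the algorithm and step sizes and, under the unbiasedness property used in the original proof, every constant. That property fails when the anchor gradient is noisy, and we show that the published noise constant 3 is then too small. Expanding the same square a second time proves the theorem with the constant 8, without any extra assumption, and gives the announced complexity.

## 1. Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=f(x)+\psi(x)\},\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

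Each $f_i$ is convex and $L_i$-smooth, $f$ is $\mu$-strongly convex, and $\psi$ is proper, convex and lower semicontinuous. We write $x^*$ for the minimizer and $F^*=F(x^*)$.

Gradients are observed with noise. A call $\tilde\nabla f_i(x)$ returns $\nabla f_i(x)$ plus an error that, given everything preceding the call, has mean zero and second moment at most $\tilde\sigma^2$. Indices are drawn from a distribution $Q=(q_1,\dots,q_n)$ with positive entries, and

$$L_Q=\max_i\frac{L_i}{nq_i},\qquad \rho_Q=\frac1{n\min_iq_i}\ge1 .$$

Kulunchakov and Mairal (2019), cited below as KM, accelerate SVRG (Johnson & Zhang, 2013; Xiao & Zhang, 2014) with a randomly refreshed anchor point (Hofmann et al., 2015). Their main convergence result, Theorem 4, leads to the complexity

$$O\!\left(\Big(n+\sqrt{\frac{nL_Q}{\mu}}\Big)\log\frac{F(x_0)-F^*}{\varepsilon}\right)+O\!\left(\frac{\rho_Q\tilde\sigma^2}{\mu\varepsilon}\right). \tag{2}$$

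Their proof builds a stochastic estimate sequence, shows that it is asymptotically a lower bound, and derives a recursion for its minimum value. An induction then combines this recursion with a variance bound and two descent lemmas. The journal version (Kulunchakov & Mairal, 2020, Theorem 18) uses the same chain of lemmas.

Lyapunov analyses are known for related algorithms. Loopless Katyusha is analyzed with exact gradients through five lemmas and a three-term potential (Kovalev et al., 2020), and Qian et al. (2019) and Liu et al. (2026) treat composite variants. Closest to our argument is the analysis of ANITA (Li, 2021), which has a two-term potential but assumes $\psi=0$, uniform sampling and exact gradients. Lan et al. (2019) handle noise by mini-batching, in a result stated without strong convexity. None of these results yields KM's theorem. We make two contributions.

First, we replace KM's construction by a single one-step inequality, Proposition 1. Together with the variance bound, it takes less than a page and recovers everything that the original proof of the theorem establishes.

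Second, we correct the statement, which is false as printed for two reasons.

- It bounds $F$ at the inner iterate $x_k$. This is evidently a misprint for the anchor $\tilde x_k$, which is both the output of the algorithm and the point in the last line of KM's proof.
- The proof treats the gradient estimator as conditionally unbiased, although the error in the anchor gradient is reused for about $n$ iterations. The noise constant must therefore increase.

Proposition 2 closes this gap, and Section 4 shows that neither correction can be avoided. We know of no earlier mention of the gap.

The tools are classical. Testing a proximal step at a convex combination involving $x^*$ comes from analyses of accelerated proximal gradient methods (Tseng, 2008; Beck & Teboulle, 2009; Chambolle & Dossal, 2015). Cancelling the variance with a Bregman divergence is due to Allen-Zhu (2017), and comparing with an exact proximal step appears in Xiao and Zhang (2014); KM use both ideas. Driggs et al. (2019, Lemma 10) keep an explicit bias term in a one-step inequality for a different method. Coupling two runs through their indices is the stability argument of Hardt et al. (2016).

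## 2. The Framework

This section recalls the algorithm and puts one iteration in the form used by the proofs.

### 2.1. The Accelerated Iteration Revisited

> **Algorithm 1** (KM, Algorithm 2). Take $x_0\in\operatorname{dom}\psi$, $\gamma_0\ge\mu$ and deterministic step sizes $\eta_k>0$. Set $\tilde x_0=v_0=x_0$ and $\bar z_0=\frac1n\sum_i\tilde\nabla f_i(x_0)$. For $k\ge1$:
>
> 1. Let $\delta_k,\gamma_k>0$ solve $\gamma_k=(1-\delta_k)\gamma_{k-1}+\delta_k\mu$ and $\delta_k^2=\frac{5\eta_k\gamma_k}{3n}$.
> 2. Set $y_{k-1}=\theta_kv_{k-1}+(1-\theta_k)\tilde x_{k-1}$, where $\theta_k=\frac{3n\delta_k-5\mu\eta_k}{3-5\mu\eta_k}$.
> 3. Draw $i_k\sim Q$ and set $g_k=\frac1{nq_{i_k}}\big(\tilde\nabla f_{i_k}(y_{k-1})-\tilde\nabla f_{i_k}(\tilde x_{k-1})\big)+\bar z_{k-1}$.
> 4. Set $x_k=\operatorname{Prox}_{\eta_k\psi}[y_{k-1}-\eta_kg_k]$.
> 5. Set $v_k=\big(1-\frac{\mu\delta_k}{\gamma_k}\big)v_{k-1}+\frac{\mu\delta_k}{\gamma_k}y_{k-1}+\frac{\delta_k}{\gamma_k\eta_k}(x_k-y_{k-1})$.
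> 6. With probability $1/n$, *refresh*: $\tilde x_k=x_k$ and $\bar z_k=\frac1n\sum_i\tilde\nabla f_i(x_k)$. Otherwise, $\tilde x_k=\tilde x_{k-1}$ and $\bar z_k=\bar z_{k-1}$.
>
> The output is $\tilde x_k$.

Indices and coin flips are independent of the past. As in KM, both oracle calls in step 3 are new. We denote by $\mathcal F_k$ the history up to the end of iteration $k$, and assume throughout KM's condition

$$\eta_k\le\min\Big(\frac1{3L_Q},\ \frac1{15\gamma_kn}\Big). \tag{3}$$

**Notation for one iteration.** Fix $k$ and drop the index from $\eta_k,\delta_k,\gamma_k$. Write

$$w=\tilde x_{k-1},\quad y=y_{k-1},\quad x=x_k,\quad s=x-y,$$

$$\tau=n\delta,\qquad m=\mu\delta/\gamma,\qquad u=(1-m)v_{k-1}+my .$$

Condition (3) says that $L_Q\eta\le1/3$ and $\tau\le1/3$. Step 1 gives $\gamma(1-m)=(1-\delta)\gamma_{k-1}$, so $0\le m<1$. It also gives $\tau m=5\mu\eta/3$, so $\theta_k=\tau(1-m)/(1-\tau m)$. Steps 2 and 5 thus become

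$$y=\tau u+(1-\tau)w,\qquad v_k=u+\frac{\delta}{\gamma\eta}\,s. \tag{4}$$

Since $n\delta^2=5\eta\gamma/3$, expanding the square shows that for all vectors $r,t$,

$$\frac{n\gamma}2\Big(\Big\|r+\frac\delta{\gamma\eta}t\Big\|^2-\|r\|^2\Big)=\frac1\eta\langle t,\tau r+t\rangle-\frac1{6\eta}\|t\|^2. \tag{5}$$

This identity takes the place of the estimate sequence.

### 2.2. The Gradient Estimator

Let $b_k=\bar z_k-\nabla f(\tilde x_k)$ be the error of the anchor gradient, and write $b=b_{k-1}$. Define the oracle noise $\zeta$ and the total error $e$ by

$$g_k=A+\nabla f(w)+\zeta=\nabla f(y)+e,\qquad\text{where}\quad A=\frac{\nabla f_{i_k}(y)-\nabla f_{i_k}(w)}{nq_{i_k}} .$$

Finally, set

$$D=f(w)-f(y)-\langle\nabla f(y),w-y\rangle\ge0,\qquad \omega^2=\Big(2+\frac1n\Big)\rho_Q\tilde\sigma^2 .$$

**Lemma 1 (Bias and variance).** *We have $\mathbb E[\zeta\,|\,\mathcal F_{k-1},i_k]=\mathbb E[e\,|\,\mathcal F_{k-1}]=b$, and*

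$$\mathbb E\|b\|^2\le\frac{\tilde\sigma^2}n,\qquad \mathbb E\|\zeta\|^2\le\omega^2,\qquad \mathbb E\|e\|^2\le2L_Q\,\mathbb E D+\omega^2 .$$

In particular, $g_k$ is conditionally unbiased if and only if $b=0$.

## 3. Convergence Analysis and Robustness

Section 3.1 contains the inequality that replaces the original proof, Section 3.2 handles the bias, and Section 3.3 states the theorem. The proofs are in Appendix B and rely only on the textbook facts of Appendix A.

### 3.1. A One-Step Inequality

We work directly with the quantity to be bounded,

$$T_k=F(\tilde x_k)-F^*+\frac{\gamma_k}2\|v_k-x^*\|^2 .$$

Replacing $u$ by $x^*$ in the formula (4) for $y$ gives the test point $z$. We also need the exact proximal gradient map $P$:

$$z=\tau x^*+(1-\tau)w,\qquad P(y)=\operatorname{Prox}_{\eta\psi}[y-\eta\nabla f(y)].$$

**Proposition 1 (One-step contraction).** *Let $B_k=\mathbb E\langle b,z-P(y)\rangle$. For all $k\ge1$,*

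$$\mathbb E T_k\le(1-\delta_k)\,\mathbb E T_{k-1}+\frac{\eta_k\omega^2+B_k}n .$$

For an unbiased estimator, $B_k=0$. Since $\omega^2\le3\rho_Q\tilde\sigma^2$, unrolling this inequality then gives KM's bound with its constant.

### 3.2. Robustness to a Noisy Anchor Gradient

In general $B_k\ne0$, because $y$ comes from earlier steps that already used $b$. We therefore compare $v_k$ with a copy $v'_k$ that has seen no oracle noise since the last refresh.

Set $v'_0=v_0$. At iteration $k$, run steps 2–5 from $v'_{k-1}$ with the same anchor $w$ and the same index $i_k$, but with exact gradients, including $\nabla f(w)$ in place of $\bar z_{k-1}$. Call the result $\hat v$. Set $v'_k=v_k$ if step 6 refreshes the anchor, and $v'_k=\hat v$ otherwise. This copy is used only in the analysis.

**Proposition 2 (The bias telescopes).** *Let $S_k=\frac{\gamma_k}2\|v_k-v'_k\|^2$. For all $k\ge1$,*

$$\mathbb E S_k+\frac{B_k}n\le(1-\delta_k)\,\mathbb E S_{k-1}+\frac{\eta_k}n\Big(\Big(1-\frac1n\Big)\omega^2+\frac{10}3\tilde\sigma^2\Big).$$

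### 3.3. Main Convergence Result

Adding the two propositions removes $B_k$.

**Theorem 1 (Convergence of accelerated random-SVRG).** *Assume (3) and let $\Gamma_k=\prod_{t=1}^k(1-\delta_t)$. For all $k\ge1$, Algorithm 1 satisfies*

$$\mathbb E\Big[F(\tilde x_k)-F^*+\frac{\gamma_k}2\|v_k-x^*\|^2\Big]\le\Gamma_k\Big(F(x_0)-F^*+\frac{\gamma_0}2\|x_0-x^*\|^2+\frac{C\rho_Q\tilde\sigma^2}n\sum_{t=1}^k\frac{\eta_t}{\Gamma_t}\Big) \tag{6}$$

*(a) with $C=3$ if $\mathbb E[g_t\,|\,\mathcal F_{t-1}]=\nabla f(y_{t-1})$ for all $t$, as KM's proof assumes;*

*(b) with $C=8$ in all cases.*

The complexity (2) follows without a restart. We use a constant step size followed by a decreasing one, in the spirit of KM and Stich (2019).

**Corollary 1 (Complexity with decreasing step sizes).** *Let $\gamma_0=\mu>0$, $\Delta=F(x_0)-F^*$ and $0<\varepsilon\le\Delta/2$. Set*

$$\bar\delta=\min\Big(\frac1{3n},\sqrt{\frac{5\mu}{9nL_Q}}\Big),\qquad k_0=\Big\lceil\frac1{\bar\delta}\log\frac{4\Delta}\varepsilon\Big\rceil,\qquad \frac1{\delta_k}=\frac1{\bar\delta}+\frac{\max(k-k_0,0)}2,$$

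*and $\eta_k=3n\delta_k^2/(5\mu)$. Then the expected number of oracle calls needed to reach $\mathbb E[F(\tilde x_k)-F^*]\le\varepsilon$ is bounded by (2).*

## 4. Counterexamples

Both departures from KM's printed statement are forced, even for a one-dimensional quadratic.

**Proposition 3 (Necessity of the corrections).**

*(i) If $\tilde x_k$ is replaced by $x_k$, then (6) holds for no universal constant $C$, even with an unbiased estimator.*

*(ii) If (6) holds for all problems with $n$ components and all step sizes satisfying (3), then $C\ge\frac56\big(4-\frac1n\big)$. This exceeds 3 for every $n\ge3$.*

The best universal constant in (6) thus lies between $10/3$ and $8$. We do not determine it.

## A. Classical Facts about Convexity and Smoothness

If $h$ is convex and $L$-smooth, then for all $y,y'$ (Nesterov, 2004, Theorem 2.1.5),

$$\frac1{2L}\|\nabla h(y')-\nabla h(y)\|^2\le h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\le\frac L2\|y'-y\|^2, \tag{7}$$

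$$\frac1L\|\nabla h(y)-\nabla h(y')\|^2\le\langle\nabla h(y)-\nabla h(y'),y-y'\rangle. \tag{8}$$

By (8), the map $y\mapsto y-\eta\nabla h(y)$ is nonexpansive when $\eta\le2/L$. These facts apply with $L=L_Q$ to each function $f_i/(nq_i)$, and to $f$, which is their average under $Q$.

The map $\operatorname{Prox}_{\eta\psi}[r]=\operatorname{argmin}_x\{\eta\psi(x)+\frac12\|x-r\|^2\}$ is nonexpansive, and its value $x$ satisfies $(r-x)/\eta\in\partial\psi(x)$ (Moreau, 1965).

## B. Proofs of the Main Results

The updates are Lipschitz in the state and the oracle errors, so all iterates are square integrable. Inequality (9) below then shows by induction that $T_k$ is integrable.

### B.1. Proof of Lemma 1

Errors of distinct oracle calls are orthogonal in $L^2$. The vector $b$ is an average of $n$ of them, so $\mathbb E\|b\|^2\le\tilde\sigma^2/n$. The vector $\zeta-b$ is a difference of two new errors divided by $nq_{i_k}$. It is therefore centered given $(\mathcal F_{k-1},i_k)$, and

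$$\mathbb E\|\zeta\|^2\le\frac{\tilde\sigma^2}n+\sum_iq_i\frac{2\tilde\sigma^2}{(nq_i)^2}\le\omega^2 .$$

Next, $e=(A-\mathbb E[A\,|\,\mathcal F_{k-1}])+\zeta$, so $\mathbb E[e\,|\,\mathcal F_{k-1}]=b$. The two summands are orthogonal in $L^2$, because $\mathbb E[\zeta\,|\,\mathcal F_{k-1},i_k]=b$ does not depend on $i_k$. Hence $\mathbb E\|e\|^2\le\mathbb E\|A\|^2+\omega^2$. Finally, (7) applied to each $f_i$ gives

$$\mathbb E\big[\|A\|^2\,\big|\,\mathcal F_{k-1}\big]=\frac1n\sum_i\frac{\|\nabla f_i(y)-\nabla f_i(w)\|^2}{nq_i}\le2L_QD.\qquad\square$$

### B.2. Proof of Proposition 1

Let $\ell(\cdot)=f(y)+\langle\nabla f(y),\cdot-y\rangle+\psi(\cdot)$. Apply (5) with $r=u-x^*$ and $t=s$, for which $\tau r+t=x-z$ by (4). Since $-s/\eta-g_k\in\partial\psi(x)$,

$$\begin{aligned}
\frac{n\gamma}2\big(\|v_k-x^*\|^2-\|u-x^*\|^2\big)&\le\ell(z)-\ell(x)+\langle e,z-x\rangle-\frac1{6\eta}\|s\|^2\\
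&\le\ell(z)-F(x)+\langle e,z-x\rangle,
\end{aligned}$$

where the last step uses (7) and $L_Q\eta\le1/3$. Convexity of $\ell$ and of the squared norm, with strong convexity of $f$, gives

$$\begin{aligned}
\ell(z)&\le\tau\Big(F^*-\frac\mu2\|y-x^*\|^2\Big)+(1-\tau)\big(F(w)-D\big),\\
\frac{n\gamma}2\|u-x^*\|^2&\le(n-\tau)\frac{\gamma_{k-1}}2\|v_{k-1}-x^*\|^2+\frac{\tau\mu}2\|y-x^*\|^2 .
\end{aligned}$$

Sum the three inequalities and add $(n-1)F(w)-nF^*$ to both sides:

$$F(x)+(n-1)F(w)-nF^*+\frac{n\gamma}2\|v_k-x^*\|^2\le n(1-\delta)T_{k-1}+\langle e,z-x\rangle-(1-\tau)D. \tag{9}$$

By step 6, the left side has expectation $n\,\mathbb E T_k$. On the right, nonexpansiveness gives $\|P(y)-x\|\le\eta\|e\|$, and $z-P(y)$ is $\mathcal F_{k-1}$-measurable. Lemma 1 therefore yields

$$\mathbb E\langle e,z-x\rangle\le\eta\,\mathbb E\|e\|^2+B_k\le\frac23\,\mathbb E D+\eta\omega^2+B_k .$$

Since $1-\tau\ge2/3$, the terms in $D$ have a nonpositive sum. Dividing by $n$ completes the proof. $\square$

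### B.3. Proof of Proposition 2

Primes denote quantities of the noiseless copy. Put $d=y-y'$. By step 2 and (4), $d=\theta_k(v_{k-1}-v'_{k-1})=\tau(u-u')$. Since $(1-\tau m)^2\ge1-2\tau m\ge1-m$,

$$R:=\frac\gamma2\|u-u'\|^2=\frac{3\|d\|^2}{10n\eta}=\frac{1-m}{(1-\tau m)^2}(1-\delta)S_{k-1}\le(1-\delta)S_{k-1}. \tag{10}$$

**The bias.** We have $\mathbb E[b_k\,|\,\tilde x_k,v'_k]=0$ by induction on $k$. At initialization or at a refresh, $b_k$ is centered noise drawn after $(\tilde x_k,v'_k)$ is fixed. Otherwise $b_k=b_{k-1}$, and $(\tilde x_k,v'_k)$ is a function of $(\tilde x_{k-1},v'_{k-1},i_k)$, where $i_k$ and the coin are independent of the past.

As $z-P(y')$ is a function of $(w,v'_{k-1})$ and $P$ is nonexpansive, it follows that

$$B_k=\mathbb E\langle b,P(y')-P(y)\rangle\le\mathbb E\big[\|b\|\|d\|\big]. \tag{11}$$

**The distance between the two runs.** Write $g_k-g'_k=a+\zeta$, where $a=(\nabla f_{i_k}(y)-\nabla f_{i_k}(y'))/(nq_{i_k})$. Apply (5) with $r=u-u'$ and $t=s-s'$, for which $\tau r+t=d+t=x-x'$. Monotonicity of $\partial\psi$ gives

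$$\frac{n\gamma}2\|v_k-\hat v\|^2-nR\le\langle\zeta,x'-x\rangle-\Big(\langle a,d\rangle+\langle a,t\rangle+\frac{\|t\|^2}{6\eta}\Big)\le\langle\zeta,x'-x\rangle .$$

The bracket is nonnegative because $\langle a,d\rangle\ge3\eta\|a\|^2$ by (8), while $|\langle a,t\rangle|\le\frac{3\eta}2\|a\|^2+\frac1{6\eta}\|t\|^2$.

Let $x^\circ=\operatorname{Prox}_{\eta\psi}[y-\eta(g_k-\zeta)]$. By nonexpansiveness, $\|x^\circ-x\|\le\eta\|\zeta\|$ and $\|x'-x^\circ\|\le\|d-\eta a\|\le\|d\|$. Both $x'$ and $x^\circ$ are determined by $(\mathcal F_{k-1},i_k)$, so Lemma 1 gives

$$\mathbb E\langle\zeta,x'-x\rangle\le\eta\omega^2+\mathbb E\big[\|b\|\|d\|\big].$$

**Conclusion.** A refresh, which has probability $1/n$, sets $S_k$ to zero. The last two displays and (11) thus give

$$n\,\mathbb E S_k+B_k\le(n-1)\,\mathbb E R+\Big(1-\frac1n\Big)\eta\omega^2+2\,\mathbb E\big[\|b\|\|d\|\big].$$

By Young's inequality, $2\|b\|\|d\|\le R+\frac{10}3n\eta\|b\|^2$. Now use $\mathbb E\|b\|^2\le\tilde\sigma^2/n$ and (10), and divide by $n$. $\square$

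### B.4. Proof of Theorem 1

In case (a), $B_k=0$; let $U_k=\mathbb E T_k$ and use Proposition 1. In case (b), let $U_k=\mathbb E[T_k+S_k]$ and add Propositions 1 and 2, noting that

$$\Big(2-\frac1n\Big)\omega^2+\frac{10}3\tilde\sigma^2\le\Big(4+\frac{10}3\Big)\rho_Q\tilde\sigma^2\le8\rho_Q\tilde\sigma^2 .$$

In both cases $U_0=T_0$, $\mathbb E T_k\le U_k$, and

$$U_k\le(1-\delta_k)U_{k-1}+\frac{C\rho_Q\tilde\sigma^2\eta_k}n .$$

Dividing by $\Gamma_k$ and summing gives (6). $\square$

### B.5. Proof of Corollary 1

Here $\gamma_k=\mu$, and $\delta_k\le\bar\delta$ is equivalent to (3). Strong convexity gives $T_0\le2\Delta$.

Let $N_k=\Gamma_k\sum_{t\le k}\delta_t^2/\Gamma_t$. We claim that $N_k\le2\delta_k$, which is clear for $k=1$. For $k\ge2$ we have $\delta_{k-1}\le\delta_k/(1-\delta_k/2)$ and $1-\delta_k\le(1-\delta_k/2)^2$, so by induction

$$N_k=(1-\delta_k)N_{k-1}+\delta_k^2\le2\delta_k(1-\delta_k/2)+\delta_k^2=2\delta_k .$$

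For $k>k_0$, Theorem 1(b) now gives

$$\mathbb E[F(\tilde x_k)-F^*]\le2\Delta\exp(-\bar\delta k_0)+\frac{24\rho_Q\tilde\sigma^2}{5\mu}N_k\le\frac\varepsilon2+\frac{20\rho_Q\tilde\sigma^2}{\mu(k-k_0)} .$$

This is at most $\varepsilon$ once $k-k_0>40\rho_Q\tilde\sigma^2/(\mu\varepsilon)$. The first $k$ iterations use $n+3k$ oracle calls in expectation, which yields (2). $\square$

### B.6. Proof of Proposition 3

Take $p=1$, $\psi=0$, $f_i(x)=x^2/2$, uniform $Q$ and $x_0=x^*=0$. Let the oracle errors be independent uniform signs. Then $L_Q=\rho_Q=\tilde\sigma=1$ and $g_k=y_{k-1}+\zeta_k$, where $\zeta_k$ is the oracle noise at iteration $k$.

(i) The choice $\mu=\gamma_0=1/(5n)$ and $\eta_1=1/3$ is admissible. It gives $x_1=-\zeta_1/3$, so $\mathbb E F(x_1)\ge1/9$. This remains true if the anchor gradient is computed exactly. The right side of (6) at $k=1$ is $C/(3n)$, which is smaller when $n>3C$.

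(ii) Take $\mu=\gamma_0=1$ and a constant step size $\eta\le1/(15n)$. Step 5 becomes $v_k=(1-\delta)v_{k-1}-\delta\zeta_k$. Since $\eta/n=3\delta^2/5$, inequality (6) implies $\frac12\mathbb E v_k^2\le\frac35C\delta^2k$. Dividing by $\delta^2$ and letting $\eta\to0$ with $k$ fixed, we obtain

$$C\ge\frac5{6k}\,\mathbb E\Big(\sum_{t=1}^k\zeta_t\Big)^2 .$$

Iterations $j$ and $t$ use the same anchor gradient with probability $(1-1/n)^{|t-j|}$. Hence

$$\mathbb E[\zeta_j\zeta_t]=2\cdot\mathbf 1_{j=t}+\frac1n\Big(1-\frac1n\Big)^{|t-j|}.$$

As $\sum_{j\in\mathbb Z}(1-1/n)^{|j|}=2n-1$, letting $k\to\infty$ gives $C\ge\frac56\big(2+\frac{2n-1}n\big)=\frac56\big(4-\frac1n\big)$. $\square$
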